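\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ba}{\mathbb{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Ns}{\mathcal{N}}
\newcommand{\xd}{\xi_{\mathrm{d}}}
\newcommand{\yd}{y_{\mathrm{d}}}
\newcommand{\dyd}{\dot{y}_{\mathrm{d}}}
\newcommand{\vN}{v_{\mathrm{N}}}
\newcommand{\e}{\mathrm{e}}

\title{\bf What can a contracting tube certify? --\\ Converse theorems for Lyapunov redesign trajectory tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Tietze, Wulff and Reger show that Lyapunov redesign achieves practical tracking if a contracting tube of Lyapunov level sets stays in the bounded open region where a bound on the perturbation is known.
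We ask which initial states this criterion can certify when the nominal feedback and its Lyapunov function are free.
The reference must keep a positive distance from the boundary of the region, and it must be possible to steer the nominal error to zero so that it is always admissible for the present \emph{and every earlier} value of the reference.
We prove that these open-loop conditions are also sufficient in two cases.
If the region is convex, any compact set of such states is certified by one smooth time-invariant design.
If the relative degree is at least four, each such state can be certified, whatever the shape of the region.
For nonconvex regions, sufficiency can fail for relative degree two and is left open for relative degree three.
For relative degree two and a square region, we give the certifiable set in closed form.
\end{abstract}

\section{Introduction}
Lyapunov redesign \cite{Gut79,CorL81,Kha02} makes a nominal feedback robust against matched perturbations by adding a term derived from a nominal Lyapunov function.
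Tietze, Wulff and Reger \cite{TWR25} apply it to trajectory tracking when the perturbation bound holds only on a region $\D$.
Their criterion requires a tube of level sets, which moves with the reference and contracts according to a scalar comparison equation, to stay in $\D$.
It is sufficient for tracking, and its outcome depends on the chosen design.
In the sinusoidal example of \cite{TWR25}, the certified ellipse covers about $9\,\%$ of $\D$.
This raises the question of how much of the remainder is lost to the design, and how much to the criterion itself.

For time-invariant constraints, converse theorems answer such questions.
They start from a given closed loop \cite{MLFL22} or from a compatible pair of control Lyapunov and barrier functions \cite{QFL25}; see also \cite{MesC24}.
Time-varying constraints are listed as future work in \cite{QFL25}.
Time-varying levels of a given barrier function are used for design in \cite{WilD25,GAP26}, and \cite{Gru02,JagP26} construct Lyapunov functions that reproduce a given decay estimate of a given system.
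In the tracking problem, however, the constraint on the error varies in time and need not shrink, whereas the feedback and the Lyapunov function are time-invariant and both have to be found.

\textbf{Contribution:}
We assign to each tracking error a \emph{deadline}, the first time at which this error, if frozen, would put the state outside $\D$.
For a given nominal feedback and a reference with positive distance from the boundary of $\D$, a compact set can be certified if and only if its nominal solutions stay ahead of their deadlines (Theorem~\ref{thm:fixed}).
We then remove the feedback from this condition.
Open-loop solutions that stay ahead of their deadlines suffice for compact sets if $\D$ is convex (Theorem~\ref{thm:convex}), and for single initial states if the relative degree is at least four (Theorem~\ref{thm:general}).
The second statement is false for relative degree two, and we do not settle it for relative degree three.
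In the examples of \cite{TWR25}, every compact subset of $\D$ turns out to be certifiable.
For faster references the criterion itself can lose states, and we compute this loss exactly for the square region of those examples (Corollary~\ref{cor:square}).
As in \cite{TWR25}, the input is unconstrained.

\textbf{Structure:}
Section~\ref{sec:problem} recalls the criterion and defines certifiability.
Section~\ref{sec:main} proves the converse theorems, and Section~\ref{sec:example} evaluates them for the examples of \cite{TWR25}.
The Appendix states two results quoted from the literature.

\section{Problem Definition}\label{sec:problem}
We write $|\cdot|$ for the Euclidean norm and $\Ba_r$ for the closed ball of radius $r$ about the origin.
Gradients are row vectors, and smooth means $C^\infty$.

We adopt the plant and the standing assumptions of \cite{TWR25}:
\begin{align}\label{eq:plant}
	\dot\xi = A\xi + B\big(a(\xi,\eta)+b(\xi,\eta)\,u+\Delta(\xi,\eta,t)\big),
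	\qquad \dot\eta = q(\xi,\eta).
\end{align}
Here $(A,B)$ is a chain of $m\geq1$ integrators, so that the output $\xi_1$ has relative degree $m$.
The functions $a,b$ are known, $b$ is bounded away from zero, and the $\eta$-dynamics are input-to-state stable (ISS).
The bound $|\Delta|\leq\delta$ holds for $(\xi,\eta)\in\D\times\mathcal P$, where $\D\subset\R^m$ is open and bounded, and $\mathcal P$ is a sufficiently large open sublevel set of an ISS-Lyapunov function.
The reference $\yd\in C^m$ has bounded derivatives and defines $\xd=[\yd,\dots,\yd^{(m-1)}]^\top$.

The nominal model of the error $x=\xi-\xd$ is
\begin{align}\label{eq:error}
	\dot x = Ax+Bv .
\end{align}
A \emph{stabiliser} is a locally Lipschitz feedback $\vN$ for which the origin is a globally asymptotically stable equilibrium of $f(x)\coloneqq Ax+B\vN(x)$.
We denote the flow of $f$ by $\phi_t$.
A \emph{design} consists of a stabiliser, a function $V\in C^1$, and comparison functions $\bar\alpha_1,\bar\alpha_2\in\mathcal K_\infty$, $\bar\alpha_3\in\mathcal K$ such that, on $\R^m$,
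\begin{align}\label{eq:design}
	\bar\alpha_1(|x|)\leq V(x)\leq\bar\alpha_2(|x|),
	\qquad \nabla V(x)f(x)\leq-\bar\alpha_3(|x|).
\end{align}
For $\rho\geq\delta$ and $\mu>0$, it yields the controller
\begin{align*}
	u=b^{-1}\Big(-a+\yd^{(m)}+\vN(x)-\rho\,\mathrm{sat}\big(\rho\mu^{-1}\nabla V(x)B\big)\Big).
\end{align*}
Given $c_0\geq0$, let $\nu$ solve
\begin{align}\label{eq:nu}
	\dot\nu=-\bar\alpha_3\big(\bar\alpha_2^{-1}(\nu)\big)+\tfrac\mu4,\qquad\nu(0)=c_0 .
\end{align}
The \emph{tube criterion} reads
\begin{align}\label{eq:tube}
	\xd(t)+\{x\mid V(x)\leq\nu(t)\}\subseteq\D\quad\text{for all } t\geq0 .
\end{align}
By \cite[Theorem~4]{TWR25}, it implies that every solution of the perturbed closed loop with $V(x(0))\leq c_0$ and $\eta(0)\in\mathcal P$ satisfies $V(x(t))\leq\nu(t)$ and $\eta(t)\in\mathcal P$ for all $t\geq0$.
The resulting ultimate bound on $x$ tends to zero with $\mu$.

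\begin{definition}[Certifiability]
	A compact set $K\subset\R^m$ of initial errors is certifiable with $\vN$ if there are a design with stabiliser $\vN$ and numbers $\mu>0$, $c_0\geq0$ such that $V\leq c_0$ on $K$ and \eqref{eq:tube} holds.
	It is certifiable if this is true for some stabiliser.
	A point $x_0$ is certifiable if $\{x_0\}$ is.
\end{definition}

Our aim is to determine the certifiable sets from $\D$ and $\xd$.
Throughout, we assume that for some $\varepsilon>0$
\begin{align}\label{eq:clearance}
	\xd(t)+\Ba_\varepsilon\subseteq\D\quad\text{for all }t\geq0 .
\end{align}

\begin{rem}
	Nothing is certifiable without \eqref{eq:clearance}.
	Since $\mu>0$, the function $\nu$ is bounded away from zero on $[1,\infty)$.
	Hence \eqref{eq:tube} gives a positive clearance on $[1,\infty)$, and compactness gives one on $[0,1]$.
\end{rem}

\section{Main Results}\label{sec:main}
We first introduce deadlines and solve the problem for a given stabiliser.
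We then construct the stabiliser, first for convex and then for general regions, and finally specialise to the square.

\subsection{Deadlines and Timely Motions}
The \emph{deadline} of $x\in\R^m$ is
\begin{align*}
	\theta(x)\coloneqq\inf\{s\geq0\mid \xd(s)+x\notin\D\}\in[0,\infty].
\end{align*}
Since $\D$ is open, $\theta(x)>t$ holds if and only if the compact set $\xd([0,t])+x$ lies in $\D$.
Thus $\theta$ is lower semicontinuous.
By \eqref{eq:clearance}, $\theta=\infty$ on $\Ba_\varepsilon$.

\begin{definition}[Timely Motion]
	A motion is a solution $\gamma:[0,\infty)\to\R^m$ of \eqref{eq:error} with piecewise continuous input and $\gamma(t)\to0$ as $t\to\infty$.
	It is timely if $\theta(\gamma(t))>t$ for all $t\geq0$, that is,
	\begin{align}\label{eq:timely}
		\xd(s)+\gamma(t)\in\D\quad\text{for all }0\leq s\leq t .
	\end{align}
	The set of initial values of timely motions is denoted by $\Cs$.
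\end{definition}

Merely keeping the state in $\D$ would require \eqref{eq:timely} only for $s=t$.

\begin{lemma}\label{lem:margin}
	For every timely motion $\gamma$ there is $d\in(0,\varepsilon]$ with
	\begin{align}\label{eq:margin}
		\xd(s)+\gamma(t)+\Ba_d\subseteq\D\quad\text{for all }0\leq s\leq t .
	\end{align}
	The set $\Cs$ is open, and each of its points starts a timely motion that vanishes after a finite time.
\end{lemma}
\begin{proof}
	Choose $T$ with $|\gamma(t)|\leq\varepsilon/2$ for $t\geq T$.
	For small $d$, \eqref{eq:margin} follows from \eqref{eq:clearance} if $t\geq T$ and from compactness if $t\leq T$.
	Hence every motion within uniform distance $d$ of $\gamma$ is timely.
	By controllability, every sufficiently small state starts a motion in $\Ba_d$ that vanishes after unit time.
	Adding such motions to $\gamma$ shows that $\Cs$ is open.
	Replacing a sufficiently late tail of $\gamma$ by such a motion proves the last claim.
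\end{proof}

\subsection{Converse Theorem for a Given Nominal Feedback}
Equation \eqref{eq:nu} sees $V$ only through the radial bounds \eqref{eq:design}.
One might therefore expect the tube to lag behind the nominal flow.
The next theorem shows that a suitable $V$ avoids any loss from this source.

\begin{thm}\label{thm:fixed}
	Let $\vN$ be a stabiliser and let $K$ be compact.
	Then $K$ is certifiable with $\vN$ if and only if $t\mapsto\phi_t(x)$ is timely for every $x\in K$.
	In that case, $V$ can be chosen smooth and such that \eqref{eq:tube} holds for all sufficiently small $\mu>0$.
\end{thm}
\begin{proof}
	Suppose that $K$ is certified, and let $x\in K$.
	Along $\phi_t(x)$, \eqref{eq:design} gives $\dot V\leq-\bar\alpha_3(\bar\alpha_2^{-1}(V))\leq0$.
	Comparison with \eqref{eq:nu} yields $V(\phi_t(x))\leq V(\phi_s(x))\leq\nu(s)$ for $s\leq t$.
	Now \eqref{eq:tube} at time $s$ gives \eqref{eq:timely}.

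	For the converse, we i) regularise $\theta$, ii) construct a Lipschitz function that decreases faster than at unit rate away from the origin, iii) smooth it, and iv) verify \eqref{eq:tube}.

	i) Choose $r\in(0,\varepsilon/2)$ with $\phi_t(\Ba_r)\subseteq\Ba_{\varepsilon/2}$ for all $t\geq0$, and $T>0$ with $\phi_t(K)\subseteq\Ba_{r/2}$ for all $t\geq T$.
	By lower semicontinuity, the Lipschitz functions
	\begin{align*}
		\theta_j(x)\coloneqq\inf_{z\in\R^m}\big(\min\{\theta(z),T+1\}+j|x-z|\big)-\tfrac1j
	\end{align*}
	increase pointwise to $\min\{\theta,T+1\}$ as $j\to\infty$.
	The open sets $\{(x,t)\mid\theta_j(\phi_t(x))>t\}$ therefore increase and cover $K\times[0,T]$.
	By compactness, there are $\vartheta=\theta_j$ and $\sigma>0$ such that
	\begin{align}\label{eq:vartheta}
		\vartheta<\min\{\theta,T+1\},\qquad
		\vartheta(\phi_t(x))\geq(1+\sigma)t+\sigma\ \text{ on }K\times[0,T].
	\end{align}

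	ii) Let $\ell$ be Lipschitz and nondecreasing, with $\ell=0$ on $[0,r/2]$ and $\ell=1+\sigma$ on $[r,\infty)$.
	Put
	\begin{align*}
		c_1\coloneqq1+\max_{x\in\Ba_r}\int_0^\infty\ell(|\phi_s(x)|)\,\mathrm ds,\qquad c_0\coloneqq c_1+T+1 .
	\end{align*}
	Then $c_0-\vartheta>c_1$.
	Let $g\coloneqq\chi\,(c_0-\vartheta)$, where $\chi:\R^m\to[0,1]$ is Lipschitz, vanishes on $\Ba_{\varepsilon/2}$ and equals one outside $\Ba_\varepsilon$.
	Define
	\begin{align}\label{eq:U}
		U(x)\coloneqq\sup_{t\geq0}\Big(g(\phi_t(x))+\int_0^t\ell(|\phi_s(x)|)\,\mathrm ds\Big).
	\end{align}
	Solutions starting in a compact set remain in $\Ba_{r/2}$ after a common finite time, and the bracket is constant from then on.
	Hence $U\geq0$ is locally Lipschitz.
	By stability, it vanishes on some $\Ba_{r_0}$ with $0<r_0<r/2$.
	The semigroup property gives $U(x)\geq\int_0^h\ell(|\phi_s(x)|)\,\mathrm ds+U(\phi_h(x))$ for $h\geq0$, so that $\nabla U(x)f(x)\leq-\ell(|x|)$ almost everywhere.
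	Moreover,
	\begin{align}\label{eq:Ubounds}
		U\leq c_0-\sigma\text{ on }K,\quad
		U\leq c_1-1\text{ on }\Ba_r,\quad
		U\geq c_0-\vartheta\text{ outside }\Ba_\varepsilon .
	\end{align}
	The first bound follows from \eqref{eq:vartheta} and $\ell\leq1+\sigma$.
	The second holds since $g=0$ on $\phi_t(\Ba_r)$.
	The third is the choice $t=0$ in \eqref{eq:U}.

	iii) Take $W,\omega$ from Lemma~\ref{lem:converse} in the Appendix.
	For $\beta'>0$, Lemma~\ref{lem:smoothing} gives a smooth $\Psi$ with $|\Psi-U|\leq\beta'$ and $\nabla\Psi f\leq-\ell(|x|)+\beta'$.
	Fix a smooth $\chi_0:\R^m\to[0,1]$ that vanishes on $\Ba_{r_0/2}$ and equals one outside $\Ba_{r_0}$.
	Since $U$ and $\ell(|x|)$ vanish on $\Ba_{r_0}$,
	\begin{align*}
		|\chi_0\Psi-U|\leq\beta',\qquad\nabla(\chi_0\Psi)f\leq-\ell(|x|)+C\beta',
	\end{align*}
	where $C$ is independent of $\beta'$.
	On $\Ba_{r_0/2}$ both estimates hold with $\beta'$ replaced by zero, and outside this ball $W\geq\omega(r_0/2)$.
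	Thus, for every $\beta>0$, we can choose $\beta'$ such that $V\coloneqq\chi_0\Psi+2\beta W$ satisfies
	\begin{align*}
		U+\beta W\leq V\leq U+3\beta W,\qquad\nabla Vf\leq-\ell(|x|)-\beta W .
	\end{align*}
	Consequently, \eqref{eq:design} holds with $\bar\alpha_1=\beta\omega$, $\bar\alpha_2(s)=\max_{\Ba_s}V+\beta s$ and $\bar\alpha_3=\ell+\beta\omega$.
	By \eqref{eq:Ubounds}, a small $\beta$ ensures $V\leq c_0$ on $K$ and $\bar\alpha_2(r)\leq c_1$.

	iv) Let $0<\mu\leq4\sigma$.
	Whenever $\nu\geq c_1$, we have $\dot\nu\leq-\bar\alpha_3(r)+\sigma\leq-1$.
	Hence $\nu(t)\leq\max\{c_0-t,c_1\}$.
	Let $V(x)\leq\nu(t)$.
	If $x\in\Ba_\varepsilon$, then $\theta(x)=\infty$.
	Otherwise $V(x)\geq c_0-\vartheta(x)>c_1$, which forces $t\leq\vartheta(x)<\theta(x)$.
	In both cases $\xd(t)+x\in\D$.
\end{proof}

Suprema along solutions such as \eqref{eq:U} go back to Yoshizawa, and are used in \cite{Gru02,JagP26} to capture decay rates.
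Here the rate of decrease is made constant outside a small ball.
A constant rate survives the passage to the radial bounds \eqref{eq:design}, regardless of the shape of the level sets.

\begin{rem}[Source of the Conservatism]
	Let $\mathcal S$ be the set of $x$ with $\xd(s)+\phi_s(x)\in\D$ for all $s\geq0$, i.e.\ the true set of admissible initial errors of the nominal loop.
	The solution from $x$ is timely if and only if $\phi_h(x)\in\mathcal S$ for all $h\geq0$.
	The points certifiable with $\vN$ thus form the largest positively invariant subset of $\mathcal S$.
	For a constant reference this is $\mathcal S$ itself, in agreement with \cite[Theorem~8]{MLFL22}.
\end{rem}

\subsection{Convex Regions}
By Theorem~\ref{thm:fixed}, every certifiable set lies in $\Cs$.
The converse is not immediate, because different timely motions may pass through the same point at different times and with different inputs.
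For convex $\D$, superposition resolves this conflict.

\begin{thm}\label{thm:convex}
	Let $\D$ be convex.
	Then $\Cs$ is open and convex, and a compact set $K$ is certifiable if and only if $K\subseteq\Cs$.
	In that case, $\vN$ and $V$ can be chosen smooth.
\end{thm}
\begin{proof}
	Convex combinations of timely motions are timely, so $\Cs$ is convex.
	It is open by Lemma~\ref{lem:margin}.
	Given $K\subseteq\Cs$, we i) construct a convex function $F$, ii) derive a smooth stabiliser from it, and iii) show that its solutions from $K$ are timely.
	Theorem~\ref{thm:fixed} then completes the proof.

	i) Cover $K$ by finitely many closed cubes in $\Cs$.
	Their vertices start timely motions $\gamma_1,\dots,\gamma_N$ that vanish on a common interval $[T,\infty)$ and satisfy \eqref{eq:margin} with a common $d\leq\varepsilon$.
	Choose $R,h>0$ such that, for all $i$, $|\gamma_i|\leq R$ and $|\gamma_i(t)-\gamma_i(t')|\leq d/3$ whenever $|t-t'|\leq h$.
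	Then choose $\kappa>1$ with
	\begin{align}\label{eq:kappa}
		2R\,\e^{T-\kappa h}\leq d/3 .
	\end{align}
	By pole placement and scaling, there are $\bar A=A-Bk^\top$ and $Q(x)=x^\top Px$ with $\bar A^\top P+P\bar A\leq-\kappa P$ and $P\geq(3/d)^2I$.

	Let $Z\subset\R^{m+1}$ be the convex hull of the origin and of the points $(\gamma_i(t),\e^{-\kappa t})$, where $t\geq0$ and $1\leq i\leq N$.
	It is compact, and its points are the finite sums
	\begin{align}\label{eq:comb}
		(z,w)=\sum\nolimits_j\lambda_j\big(\gamma_{i_j}(t_j),\e^{-\kappa t_j}\big),\qquad\lambda_j\geq0,\quad\sum\nolimits_j\lambda_j\leq1 .
	\end{align}
	In particular, $|z|\leq R\,\e^{\kappa T}w$ on $Z$.
	Define
	\begin{align}\label{eq:F}
		F(x)\coloneqq\min_{(z,w)\in Z}\big(w+Q(x-z)\big).
	\end{align}
	This function is convex, positive definite and radially unbounded.
	It is touched from above by a quadratic function at every point, and hence it is $C^1$.
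	We have $F\leq1$ on $K$, since $K\times\{1\}\subseteq Z$.
	Finally, $F=Q$ near the origin, because $w+Q(x-z)\geq Q(x)+w-2|Px||z|\geq Q(x)$ on $Z$ for small $x$.

	ii) Fix $x$ and a minimiser \eqref{eq:comb} in \eqref{eq:F}.
	Put $z(s)\coloneqq\sum_j\lambda_j\gamma_{i_j}(t_j+s)$.
	Then $(z(s),\e^{-\kappa s}w)\in Z$, and $x(s)\coloneqq z(s)+\e^{\bar As}(x-z)$ solves \eqref{eq:error} with $x(0)=x$.
	Therefore $F(x(s))\leq\e^{-\kappa s}F(x)$.
	The right derivative at $s=0$ yields $v_x\in\R$ with
	\begin{align*}
		\nabla F(x)(Ax+Bv_x)\leq-\kappa F(x).
	\end{align*}
	For $x\neq0$, the constant input $v_x$ achieves the rate $\kappa-1$ on a neighbourhood of $x$.
	Near the origin, the feedback $-k^\top x$ does so.
	The inequality is affine in the input, so a partition of unity, as in \cite{Art83}, gives a smooth $\vN$ with $\vN(0)=0$ and $\nabla Ff\leq-(\kappa-1)F$ on $\R^m$.
	Thus $\vN$ is a stabiliser, and $F\leq\e^{-(\kappa-1)t}$ on $\phi_t(K)$.

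	iii) Let $t\in[0,T]$ and $F(x)\leq\e^{-(\kappa-1)t}$, with minimiser \eqref{eq:comb}.
	Then $Q(x-z)\leq1$, and so $|x-z|\leq d/3$.
	Let $\Lambda$ be the sum of the $\lambda_j$ with $t_j<t-h$.
	From $\Lambda\,\e^{-\kappa(t-h)}\leq w\leq\e^{-(\kappa-1)t}$ we obtain $\Lambda\leq\e^{T-\kappa h}$.
	By \eqref{eq:kappa}, the point
	\begin{align*}
		z'\coloneqq\sum\nolimits_j\lambda_j\,\gamma_{i_j}\big(\max\{t_j,t\}\big)
	\end{align*}
	satisfies $|z-z'|\leq d/3+2R\Lambda\leq2d/3$.
	Hence $|x-z'|\leq d$.
	By \eqref{eq:clearance}, \eqref{eq:margin} and convexity, $\xd(s)+z'+\Ba_d\subseteq\D$ for all $s\leq t$.
	This proves $\theta(x)>t$.
	For $t=T$ we have $z'=0$, so that $|x|\leq\varepsilon$ and $\theta(x)=\infty$.
	Since $F$ decreases along solutions, the latter case also covers all times after $T$.
\end{proof}

Convex hulls of trajectories are a standard source of controlled invariant sets and value functions \cite{Bla99,RosB17}, and \eqref{eq:F} is a Moreau envelope.
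The steep weight $\e^{-\kappa t}$ adds the timing.
It forces the sublevel set reached at time $t$ to be built almost entirely from points that the $\gamma_i$ visit after time $t-h$.

\begin{rem}[Relative Degree One]
	For $m=1$, Theorem~\ref{thm:convex} holds for every $\D$.
	The points in \eqref{eq:timely} form a connected set that meets $\xd(0)+\Ba_\varepsilon$.
	Hence $\Cs$ is unchanged if $\D$ is replaced by the component containing the reference, which is an interval.
\end{rem}

\subsection{General Regions}
Without convexity, we insert a single motion into a linear closed loop.
Feedbacks assembled from tubes around open-loop trajectories are familiar from \cite{AncB99}, where they are discontinuous.
A smooth insertion could create new equilibria or periodic orbits.
For $m\geq4$, a dimension count shows that this can be avoided.

\begin{lemma}\label{lem:insert}
	Let $m\geq4$ and $d>0$, and let $\gamma_0$ be a motion with $x_0\coloneqq\gamma_0(0)\neq0$.
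	Then there is a smooth stabiliser with $|\phi_t(x_0)-\gamma_0(t)|\leq d$ for all $t\geq0$.
\end{lemma}
\begin{proof}
	Fix a Hurwitz matrix $\bar A=A-Bk^\top$ and a strict quadratic Lyapunov function $Q$ for it.
	Choose $c>0$ with $\Omega\coloneqq\{Q<c\}\subseteq\Ba_{d/2}$, and $T>0$ with $\gamma_0(t)\in\Omega$ for $t\geq T$.
	We i) move $\gamma_0$ into general position, ii) construct a function that measures progress along it, iii) exclude returns of the linear flow, and iv) define the feedback.

	i) Polynomials with a prescribed value at zero are dense in $L^1(0,T)$.
	Hence there is a polynomial input $v$ whose solution $\gamma$ of \eqref{eq:error} from $x_0$ satisfies
	\begin{align}\label{eq:open}
		|\gamma-\gamma_0|<d\text{ on }[0,T],\quad\gamma(T)\in\Omega,\quad v(0)\,k^\top x_0<0\text{ if }Ax_0=0 .
	\end{align}
	Here $Ax_0=0$ implies $k^\top x_0\neq0$, since $\bar A$ is invertible.
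	Let $\Pi$ be the space of polynomials of degree at most $\max\{2m,\deg v\}$.
	The conditions \eqref{eq:open} are open in $\Pi$.
	We claim that almost every input in $\Pi$ satisfies
	\begin{align}\label{eq:generic}
		A\gamma(t)\neq0,\quad\gamma(t)\neq\e^{\bar Ah}\gamma(s)\qquad\text{for all }0\leq s<t,\ h\in\R .
	\end{align}
	For $0<s<t$, the affine map $v\mapsto(\gamma(s),\gamma(t))$ is onto $\R^{2m}$, by Hermite interpolation of the first component of $\gamma$ at $0,s,t$.
	Therefore the maps
	\begin{gather*}
		(v,t)\mapsto A\gamma(t)\in\operatorname{im}A,\qquad(v,t,h)\mapsto\gamma(t)-\e^{\bar Ah}x_0,\\
		(v,s,t,h)\mapsto\gamma(t)-\e^{\bar Ah}\gamma(s)
	\end{gather*}
	are submersions on $t>0$ and on $0<s<t$, respectively.
	Their zero sets are manifolds of dimension at most $\dim\Pi+3-m<\dim\Pi$.
	The projections of these sets to $\Pi$ are null sets, which proves the claim.
	Fix $v$ satisfying \eqref{eq:open} and \eqref{eq:generic}.

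	ii) For $t\in[0,T]$, the segment between $\dot\gamma(t)$ and $\bar A\gamma(t)$ misses the origin.
	For $t=0$ and $Ax_0=0$, this follows from \eqref{eq:open}.
	Otherwise, all points of the segment share their first $m-1$ components with $A\gamma(t)\neq0$.
	Separation and a partition of unity thus give a row vector $p(t)$, smooth near $[0,T]$, with $p\dot\gamma=1$ and $p\bar A\gamma>0$.

	By \eqref{eq:generic}, $\Gamma\coloneqq\gamma([0,T])$ is an embedded arc that misses the origin.
	Let $\tau_0$ be a smooth function near $\Gamma$ with $\tau_0(\gamma(t))=t$, and put
	\begin{align*}
		\tau(x)\coloneqq\tau_0(x)+p(\tau_0(x))\big(x-\gamma(\tau_0(x))\big).
	\end{align*}
	Then $\tau(\gamma(t))=t$ and $\nabla\tau(\gamma(t))=p(t)$.
	Hence there are $\beta>0$ and a compact neighbourhood $\Ns\not\ni0$ of $\Gamma$ on which
	\begin{align}\label{eq:progress}
		\nabla\tau(x)\,\bar Ax\geq\beta,\qquad\nabla\tau(x)\big(Ax+Bv(\tau(x))\big)\geq\beta .
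	\end{align}

	iii) Put $\Gamma_r\coloneqq\Gamma+\Ba_r$, which lies in the interior of $\Ns$ for small $r>0$.
	We claim that, for small $r$, no solution of $\dot x=\bar Ax$ starts in $\Gamma_r$, reaches $\partial\Ns$, and then returns to $\Gamma_r$.
	Otherwise, there are such excursions for a sequence $r\to0$.
	Their durations are bounded away from zero since $\partial\Ns$ has positive distance from $\Gamma$.
	They are bounded from above since $\bar A$ is Hurwitz and $0\notin\Gamma$.
	A subsequence yields $\gamma(t)=\e^{\bar Ah}\gamma(s)$ with $s,t\in[0,T]$ and $h>0$.
	For $s\neq t$ this contradicts \eqref{eq:generic}, and for $s=t$ it contradicts the strict decrease of $Q$.

	The compact sets $\Gamma_r\cap\{\tau\geq T\}$ shrink to $\{\gamma(T)\}$ as $r\to0$.
	We fix $r$ so small that the claim holds and $\Gamma_r\cap\{\tau\geq T\}\subset\Omega$.

	iv) Let $\chi:\R^m\to[0,1]$ be smooth, supported in $\Gamma_r$ and equal to one on $\Gamma$.
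	Define
	\begin{align*}
		\vN(x)\coloneqq\chi(x)\,v(\tau(x))-\big(1-\chi(x)\big)k^\top x .
	\end{align*}
	Outside $\Gamma_r$ we have $f(x)=\bar Ax$, so the origin is stable and all solutions are complete.
	On $\Ns$, \eqref{eq:progress} gives $\nabla\tau f\geq\beta$.
	A solution that is in $\Gamma_r$ at a time $t_0$ therefore reaches $\partial\Ns$ at a first time $t_1>t_0$, and $\tau$ increases on $[t_0,t_1]$.
	After its last visit to $\Gamma_r$ before $t_1$, it follows the linear flow, and by iii) it never returns.
	Thus every solution is eventually linear and tends to zero, so $\vN$ is a stabiliser.

	On $[0,T]$ we have $\phi_t(x_0)=\gamma(t)$.
	Taking $t_0=T$ above shows that all later visits to $\Gamma_r$ have $\tau\geq T$, and hence lie in $\Omega$.
	Outside $\Gamma_r$, the function $Q$ decreases.
	Therefore $\phi_t(x_0)$ and $\gamma_0(t)$ both lie in $\Omega\subseteq\Ba_{d/2}$ for $t\geq T$.
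\end{proof}

\begin{thm}\label{thm:general}
	Let $m\geq4$, and let $\D$ be any bounded open set satisfying \eqref{eq:clearance}.
	Then a point $x_0$ is certifiable if and only if $x_0\in\Cs$.
	In that case, $\vN$ and $V$ can be chosen smooth.
\end{thm}
\begin{proof}
	By Theorem~\ref{thm:fixed}, it suffices to find, for $x_0\in\Cs$, a smooth stabiliser whose solution from $x_0$ is timely.
	For $x_0=0$, any linear stabiliser will do.
	Otherwise, apply Lemma~\ref{lem:insert} to a timely motion from $x_0$, with $d$ from \eqref{eq:margin}.
\end{proof}

\begin{rem}[Failure for Relative Degree Two]
	Let $m=2$, $\xd\equiv0$, $x_0=(2,-\frac12)$ and
	\begin{align*}
		\D=(-5,5)^2\setminus\Big(\big(\{1\}\times[-1,0]\big)\cup\big([1,3]\times\{-1\}\big)\Big).
	\end{align*}
	Apply in turn $v=4$ until $x_2=1$, $v=0$ until $x_1=4$, $v=-4$ until $x_2=-2$, $v=0$ until $x_1=\frac12$, and $v=4$ until $x=0$.
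	This motion stays in $\D$, so $x_0\in\Cs$.

	However, every stabiliser satisfies $\vN(y,0)<0$ for all $y>0$.
	Indeed, a zero would be a second equilibrium, and if $\vN(\cdot,0)$ were positive on $(0,\infty)$, the solution from $(1,1)$ would keep $x_2>0$ forever.
	In the rectangle $(1,3)\times(-1,0)$, the component $x_1$ decreases.
	The solution from $x_0$ can thus leave the rectangle within $\D$ only through the upper edge, which requires $\vN(y,0)\geq0$ at the exit point.
	By Theorem~\ref{thm:fixed}, $x_0$ is not certifiable.
	This obstruction uses that \eqref{eq:design} is required on all of $\R^m$.
\end{rem}

\begin{rem}[Relative Degree Three]
	For $m=3$, the dimension count behind \eqref{eq:generic} fails.
	We do not know whether Theorem~\ref{thm:general} holds for $m=3$ and nonconvex $\D$.
\end{rem}

\subsection{Special Case: The Square}
Let $m=2$ and $\D=(-1,1)^2$.
Put $\underline p(t)\coloneqq\min_{[0,t]}\dyd$ and $\overline p(t)\coloneqq\max_{[0,t]}\dyd$, and define
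\begin{align*}
	J_+\coloneqq\max_{t\geq0}\int_0^t\big(\dyd-\underline p-1\big)\,\mathrm ds,\qquad
	J_-\coloneqq\max_{t\geq0}\int_0^t\big(\overline p-\dyd-1\big)\,\mathrm ds .
\end{align*}
By \eqref{eq:clearance}, both integrals are at most $2-\varepsilon t$, so the maxima exist.

\begin{corollary}\label{cor:square}
	Let $m=2$ and $\D=(-1,1)^2$.
	A compact set $K$ is certifiable if and only if
	\begin{align}\label{eq:square}
		\xd(0)+K\subseteq(-1+J_-,\,1-J_+)\times(-1,1).
	\end{align}
	The right-hand side equals $\D$ whenever $\sup\dyd-\inf\dyd\leq1$.
\end{corollary}
\begin{proof}
	By Theorem~\ref{thm:convex}, it suffices to identify $\xd(0)+\Cs$ with the rectangle in \eqref{eq:square}.
	A motion $x=(x_1,x_2)$ is timely if and only if, for all $0\leq s\leq t$,
	\begin{align}\label{eq:squaretimely}
		|\yd(s)+x_1(t)|<1,\qquad x_2(t)\in I(t)\coloneqq\big(-1-\underline p(t),\,1-\overline p(t)\big).
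	\end{align}
	Write $\xi_0=\xd(0)+x(0)$.
	Then \eqref{eq:squaretimely} implies $\xi_0\in\D$ and
	\begin{align*}
		1>\yd(t)+x_1(t)\geq\xi_{0,1}+\int_0^t\big(\dyd-\underline p-1\big)\,\mathrm ds .
	\end{align*}
	Hence $\xi_{0,1}<1-J_+$, and symmetrically $\xi_{0,1}>-1+J_-$.

	Conversely, let $\xi_0$ lie in the rectangle, and put $x_0=\xi_0-\xd(0)$.
	By symmetry, assume $x_{0,1}\geq0$.
	For $\lambda\in(0,1)$, the function
	\begin{align*}
		z(t)\coloneqq\max\Big\{0,\ x_{0,1}-\lambda\int_0^t(1+\underline p)\,\mathrm ds\Big\}
	\end{align*}
	is nonincreasing and vanishes on some $[T,\infty)$ with $T>0$.
	Where $z>0$, the integral is less than $2/\lambda$, and so $\yd+z\leq\xi_{0,1}+J_++2(1-\lambda)/\lambda$.
	For $\lambda$ close to one, we thus have $\yd+z<1$ everywhere.
	Consequently, $-1<\yd(s)+z(t)\leq\yd(s)+z(s)<1$ for $s\leq t$.
	The right derivative $\dot z(t)$ has at most one jump and lies in $I(t)$, at a uniformly positive distance from its end points.

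	Let $x_2$ be the piecewise linear interpolant of $\dot z$ on a grid in $[0,T]$, with the value at zero replaced by $x_{0,2}\in I(0)$, and let $x_1(t)=x_{0,1}+\int_0^tx_2\,\mathrm ds$.
	For fine grids, $x_2(t)\in I(t)$, since the end points of $I$ are continuous.
	Moreover, $x_1\to z$ uniformly and $x(T)\to0$ as the grid is refined.
	Hence, for a fine grid, \eqref{eq:squaretimely} holds up to time $T$, and a linear feedback continues $x$ to a motion that remains in $\Ba_\varepsilon$ afterwards.
	Thus $x_0\in\Cs$.
	The last claim holds because both integrands in $J_\pm$ are then nonpositive.
\end{proof}

\begin{rem}[Loss of the Criterion]\label{rem:loss}
	Practical tracking is achievable from every $\xi_0$ in the square.
	Build an auxiliary $C^2$ reference whose state starts at $\xi_0$ and brakes quickly, within $\D$, to rest at some $y_*\in(-1,1)$.
	Continue it as $\yd+\lambda(t)(y_*-\yd)$, where $\lambda$ falls smoothly from one to zero in finite time, with $|\dot\lambda|<\varepsilon/2$.
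	Its state has positive clearance from $\partial\D$ and eventually equals $\xd$.
	For this reference, $K=\{0\}$ is certifiable by Theorem~\ref{thm:fixed}.
	The strips of widths $J_\pm$ are therefore lost to the use of a time-invariant design and a tube centred on $\xd$, and not to the plant.
\end{rem}

\section{Illustrative Example}\label{sec:example}
The examples in \cite[Section~4]{TWR25} have $m=2$ and $\D=(-1,1)^2$, so Corollary~\ref{cor:square} applies.

\subsection{References Without Loss}
For $\yd(t)=\frac12\sin t$, the design in \cite{TWR25} certifies an ellipse of area $0.08\sqrt2\,\pi\approx0.36$, about $9\,\%$ of $\D$.
A tube of constant size, as in \cite[Corollary~6]{TWR25}, can contain only errors with infinite deadline.
These form the square $(-\frac12,\frac12)^2$, so no design takes that criterion beyond $25\,\%$.
A quadratic $V$ certifies a set that is symmetric about $\xd(0)=(0,\frac12)$, and thus at most $50\,\%$.
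In contrast, $\sup\dyd-\inf\dyd=1$, so the contracting tube certifies any given compact subset of $\D$ with a suitable design.

The second reference in \cite{TWR25} is $\yd(t)=0.95-(1.15\,t+1.6)\,\e^{-t/2}$.
Its derivative lies in $[-0.35,0.32]$, so again every compact subset of $\D$ can be certified.

\subsection{References With Loss}
Let $\yd(t)=\hat y\sin t$ with $0<\hat y<1$.
Then $\overline p\equiv\hat y$, while $\underline p(t)$ equals $\hat y\cos t$ on $[0,\pi]$ and $-\hat y$ afterwards.
This gives
\begin{align*}
	J_+=0,\qquad J_-=\max_{t\geq0}\big(-(1-\hat y)\,t-\hat y\sin t\big).
\end{align*}
Every state in $\D$ is therefore certifiable if and only if
\begin{align*}
	\hat y\leq\Big(1-\min_{t>0}\frac{\sin t}{t}\Big)^{-1}\approx0.8215 .
\end{align*}
For $\hat y=0.95$ we find $J_-\approx0.716$, and $J_-\to1$ as $\hat y\to1$.
In this limit, half of the square cannot be certified by any design, although tracking is achievable from all of it by Remark~\ref{rem:loss}.

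\section*{Appendix}
In both lemmas, $f:\R^m\to\R^m$ is locally Lipschitz.

\begin{lemma}[Converse Lyapunov Theorem \cite{Kur63,TeeP00}]\label{lem:converse}
	If the origin is a globally asymptotically stable equilibrium of $\dot x=f(x)$, then there are a smooth $W:\R^m\to\R$ and $\omega\in\mathcal K_\infty$ with $W(0)=0$, $W(x)\geq\omega(|x|)$ and $\nabla W(x)f(x)\leq-W(x)$ for all $x$.
\end{lemma}

\begin{lemma}[Smoothing {\cite[Theorem~B.1]{LSW96}}]\label{lem:smoothing}
	Let $U:\R^m\to\R$ be locally Lipschitz and $\psi:\R^m\to\R$ continuous, with $\nabla Uf\leq\psi$ almost everywhere.
	Then, for every $\beta'>0$, there is a smooth $\Psi$ with $|\Psi-U|\leq\beta'$ and $\nabla\Psi f\leq\psi+\beta'$ on $\R^m$.
\end{lemma}

\begin{thebibliography}{99}

\bibitem{Gut79} S.~Gutman, ``Uncertain dynamical systems -- a Lyapunov min-max approach,'' \emph{IEEE Trans. Autom. Control}, vol.~24, 1979.

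\bibitem{CorL81} M.~Corless and G.~Leitmann, ``Continuous state feedback guaranteeing uniform ultimate boundedness for uncertain dynamic systems,'' \emph{IEEE Trans. Autom. Control}, vol.~26, 1981.

\bibitem{Kha02} H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\bibitem{TWR25} N.~Tietze, K.~Wulff, and J.~Reger, ``Stability of Lyapunov redesign trajectory tracking control with unbounded perturbations -- a tube-based stability analysis,'' arXiv:2512.04247, 2025.

\bibitem{MLFL22} Y.~Meng, Y.~Li, M.~Fitzsimmons, and J.~Liu, ``Smooth converse Lyapunov-barrier theorems for asymptotic stability with safety constraints and reach-avoid-stay specifications,'' \emph{Automatica}, vol.~144, 110478, 2022. Numbering as in arXiv:2009.04432.

\bibitem{QFL25} T.~Quartz, M.~Fitzsimmons, and J.~Liu, ``A converse control Lyapunov theorem for joint safety and stability,'' arXiv:2509.12182, 2025.

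\bibitem{MesC24} P.~Mestres and J.~Cort\'es, ``Converse theorems for certificates of safety and stability,'' arXiv:2406.14823, 2024.

\bibitem{WilD25} A.~Wiltz and D.~V. Dimarogonas, ``On uniformly time-varying control barrier functions,'' arXiv:2509.15037, 2025.

\bibitem{GAP26} D.~Gadginmath, A.~Allibhoy, and F.~Pasqualetti, ``Constricting tubes for prescribed-time safe control,'' arXiv:2603.17003, 2026.

\bibitem{Gru02} L.~Gr\"une, ``Input-to-state dynamical stability and its Lyapunov function characterization,'' \emph{IEEE Trans. Autom. Control}, vol.~47, 2002.

\bibitem{JagP26} D.~S. Jagt and M.~M. Peet, ``Lyapunov functions can exactly quantify rate performance of nonlinear differential equations,'' arXiv:2601.01538, 2026.

\bibitem{Art83} Z.~Artstein, ``Stabilization with relaxed controls,'' \emph{Nonlinear Anal.}, vol.~7, pp.~1163--1173, 1983.

\bibitem{Bla99} F.~Blanchini, ``Set invariance in control,'' \emph{Automatica}, vol.~35, 1999.

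\bibitem{RosB17} U.~Rosolia and F.~Borrelli, ``Learning model predictive control for iterative tasks: a computationally efficient approach for linear system,'' \emph{IFAC-PapersOnLine}, vol.~50, 2017.

\bibitem{AncB99} F.~Ancona and A.~Bressan, ``Patchy vector fields and asymptotic stabilization,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~4, 1999.

\bibitem{Kur63} J.~Kurzweil, ``On the inversion of Lyapunov's second theorem on stability of motion,'' \emph{Amer. Math. Soc. Transl. (2)}, vol.~24, pp.~19--77, 1963.

\bibitem{TeeP00} A.~R. Teel and L.~Praly, ``A smooth Lyapunov function from a class-$\mathcal{KL}$ estimate involving two positive semidefinite functions,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~5, pp.~313--367, 2000.

\bibitem{LSW96} Y.~Lin, E.~D. Sontag, and Y.~Wang, ``A smooth converse Lyapunov theorem for robust stability,'' \emph{SIAM J. Control Optim.}, vol.~34, pp.~124--160, 1996.

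\end{thebibliography}

\end{document}
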